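# Pooled testing to isolate infected individuals when the prevalence is uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A laboratory with only $T$ pooled tests wants to identify as many infected individuals as it can. If the prevalence $p$ is small and known, each case found costs about $\log_2(1/p)$ perfect tests. But the pools usually have to be chosen before the prevalence is known. How well can one design do at several prevalences at once?

We answer this exactly for nonadaptive perfect tests when the prevalence is one of $p,3p,\dots,3^dp$. Here $d$ is fixed, $p\to0$, and $T$ is much larger than $\log(1/p)$ but at most polynomial in $1/p$. We find every combination of rates that one design can attain. In particular, the best guarantee is asymptotically $(1+2d/3)\log_2(1/p)$ tests per case found. We also prove a non-asymptotic strengthening of the counting bound for chains of prevalences. For a whole interval of prevalences we give upper and lower bounds, which do not match.

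## I. Introduction

### A. The problem

Aldridge [1] asked how to use a testing budget that is too small to find everyone who is infected. He measured performance by the *expected number of tests per infected individual found* (ETI). His two nonadaptive schemes take opposite approaches: one samples a few people and finds all the cases among them, while the other samples more people and finds a fraction of the cases. McMorrow and Scarlett [3] later showed that, in the sparse regime with a known number of cases, an ETI asymptotic to $\log_2(1/p)$ is possible. This is optimal, and is called *rate* 1. (See [2] for an account of group testing rates.)

A scheme of rate 1 is closely tuned to the prevalence. If the prevalence might be $p$ or $3p$, we could split the budget between two designs. We could also let differently protected groups share the same pools, as in superposition coding for broadcast channels [4]. Sharing looks promising, because a single pool can have more than $0.9$ bits of entropy at both prevalences.

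We show that the best rate that can be guaranteed at both is exactly $3/5$. More generally, if one design has limiting rates $R_0,\dots,R_d$ at prevalences $p,3p,\dots,3^dp$, then
$$R_0+\tfrac23(R_1+\dots+R_d)\le1 .$$
This leads to the whole region of achievable rates (Theorem 2). Every point of the region is attained by dividing the budget among separate groups. So, for these prevalences, neither sharing pools nor settling for a fraction of the cases gives any first-order gain.

The closest earlier work concerns finding $\ell$ infected individuals among $n$ when their number is completely unknown. Following Bshouty and Haddad-Zaknoon [5], Bshouty [6] showed that this takes $\Theta(\ell\log^2(n/\ell))$ nonadaptive tests. His lower bound adds up the entropy of each test over geometrically spaced prevalences. For large $d$, that method bounds $R_0+\dots+R_d$ by about 3, whereas the correct limit is $3/2$.

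The extra ingredient is a lower bound on the entropy spent on infections that are *not* identified. We obtain it by Gilmer's method for union-closed families [7], which was sharpened in [8], [9]. Our form of the estimate is an analogue for unions of the binary entropy power inequality [10]. We also use the wringing technique of Dueck [11] and Ahlswede [12].

### B. The model

We keep the theoretical model of [1], except that the prevalence is uncertain.

- Each of $n$ individuals is infected independently with probability $p'$. The infected set is $K$.
- A *design* consists of $T$ pools, chosen without knowledge of $p'$. The outcome is $Y\in\{0,1\}^T$, where $Y_t=1$ exactly when pool $t$ meets $K$.
- A *scheme* is a design together with a decoder that outputs a set $\hat K$. Both may be randomised. The scheme is *valid* if $\mathbb P(\hat K\not\subseteq K)\to0$ at each possible prevalence.
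- A run with a false declaration scores nothing, so the expected number found is $N(p')=\mathbb E\big[|\hat K|\,\mathbf 1\{\hat K\subseteq K\}\big]$.

Entropies are in nats, and $h$ is the binary entropy function. As in [1], we put
$$\mathrm{ETI}(p')=\frac{T}{N(p')},\qquad \mathrm{rate}(p')=\frac{h(p')}{p'\,\mathrm{ETI}(p')\ln2}.$$

Section II holds for all $n$ and $T$. In Section III we also assume the following.

- The smallest possible prevalence $p$ tends to 0, and the others are within a constant factor of it. We write $L=\ln(1/p)$, so that $\mathrm{rate}(p')\sim N(p')L/(T\ln2)$.
- The budget satisfies $T/L\to\infty$ and $\ln T=O(L)$.
- The budget does not exceed the counting bound, that is, $T\ln2\le nh(p)$.

In the regime $p\sim n^{-(1-\alpha)}$ of [1], the last condition implies $\ln T=O(L)$.

## II. Results for the information about each individual

Fix a design. Let $X_x$ be the infection status of individual $x$, and let $I_p(x)$ be the mutual information $I(X_x;Y)$ at prevalence $p$. One form of the counting bound is
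$$\max_p\sum_xI_p(x)\le T\ln2 .$$
Our first result lets each individual choose their own prevalence from a chain. At low prevalence, the hypothesis says that each term is approximately an integer multiple of the one before.

**Theorem 1.** *Let $p_0,\dots,p_d\in(0,1)$ satisfy $1-p_i=(1-p_{i-1})^{r_i}$ for integers $r_i\ge2$. Then every design with $T$ pools has*
$$\sum_x\max_{0\le i\le d}I_{p_i}(x)\le T\ln2 .$$
*If the maximum is instead taken over all $p\in[0,1]$, the bound holds with an extra factor of $2\ln2<1.39$.*

The proof uses the functions
$$\hat h(y)=h(\min\{y,\tfrac12\}),\qquad G(s)=e^sh(e^{-s})\quad(s\ge0).$$
The function $\hat h$ is concave, nondecreasing and at least $h$. The function $G$ increases from 0 to infinity, and
$$G'(s)=-e^s\ln(1-e^{-s})=\sum_{j\ge0}\frac{e^{-js}}{j+1}.\tag{1}$$
Thus $G'$ is decreasing and log-convex. Writing $y=e^{-s}$, we also have
$$\frac{G(s)}{sG'(s)}=\frac{h(y)}{\ln y\,\ln(1-y)}=\int_0^1\big(y^u+(1-y)^u\big)\,du\le\int_0^12^{1-u}\,du=\frac1{\ln2},\tag{2}$$
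with equality at $s=\ln2$. (This inequality is due to Topsøe [13].)

Let $\beta$ be a random variable taking finitely many values in $[0,1]$. It will be the conditional probability that a pool is negative. Define
$$W(\beta)=\hat h(\mathbb E\beta)-\mathbb Eh(\beta)\ge0 .$$
If $\mathbb E\beta>0$, define $\nu=\nu(\beta)$ and $s=s(\beta)$ by
$$\mathbb E\beta=e^{-\nu},\qquad \mathbb Eh(\beta)=e^{-\nu}G(s).$$
Jensen's inequality gives $0\le s\le\nu$. In these coordinates $W(\beta)$ equals
$$W(\nu,s)=\hat h(e^{-\nu})-e^{-\nu}G(s),$$
which decreases in $s$.

**Lemma 1.** *If $\beta$ and $\beta'$ are independent with positive means, then*
$$\nu(\beta\beta')=\nu(\beta)+\nu(\beta'),\qquad s(\beta\beta')\ge s(\beta)+s(\beta').$$

*Proof.* The first claim is immediate. Let $\mathbb E^*$ denote expectation after reweighting by $\beta\beta'/\mathbb E[\beta\beta']$. Under this law $S=-\ln\beta$ and $S'=-\ln\beta'$ are finite and independent, and
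$$G(s(\beta))=\mathbb E^*G(S),\quad G(s(\beta'))=\mathbb E^*G(S'),\quad G(s(\beta\beta'))=\mathbb E^*G(S+S').$$
For $c\ge0$, the map $v\mapsto G(G^{-1}(v)+c)$ is convex. Indeed, its derivative at $v=G(s)$ is $G'(s+c)/G'(s)$, which is nondecreasing by log-convexity. Applying Jensen's inequality to $S$ and then to $S'$ gives $\mathbb E^*G(S+S')\ge G(s(\beta)+s(\beta'))$. ∎

**Lemma 2.** *For $0\le s\le\nu$ and $a\ge1$, we have $W(a\nu,as)\le W(\nu,s)$.*

*Proof.* The case $s=0$ is clear. Otherwise it suffices to show that the derivative in $a$ is nonpositive at $a=1$, for every $(\nu,s)$. Put $f(x)=\nu G(x)-xG'(x)$.

If $\nu\le\ln2$, the derivative is $e^{-\nu}f(s)$, which is nonpositive by (2).

If $\nu>\ln2$, the derivative is $e^{-\nu}(f(s)-f(\nu))$. For $x\le\ln2$, inequality (2) gives $f(x)\le(\nu-\ln2)G(x)\le f(\ln2)$. For $\ln2\le x\le\nu$,
$$f'(x)\ge(x-1)G'(x)-xG''(x)=-e^x\frac{d}{dx}\big(xe^{-x}G'(x)\big).$$
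With $y=e^{-x}$, we have $xe^{-x}G'(x)=\ln y\,\ln(1-y)$. This increases in $y$ on $(0,\frac12]$, because its derivative is $G'(-\ln(1-y))-G'(-\ln y)\ge0$. Hence $f'(x)\ge0$, and so $f(s)\le f(\nu)$. ∎

*Proof of Theorem 1.* For a set $B$ of individuals, define
$$V_i(B)=\sum_{t=1}^T\hat h\big(\mathbb P(Y_t=0)\big)-H(Y\mid X_B),$$
evaluated at prevalence $p_i$. By the chain rule, $V_i(B)=\sum_tW(\beta_t)$, where $\beta_t=\mathbb P(Y_t=0\mid Y_{<t},X_B)$.

An infected set at prevalence $p_{i+1}$ is the union of $r=r_{i+1}$ independent infected sets at prevalence $p_i$. Its outcome $Y$ is the coordinatewise OR of their outcomes $Y^1,\dots,Y^r$. Conditioning on every $(Y^a_{<t},X^a_B)$ can only reduce entropy, so
$$H(Y_t\mid Y_{<t},X_B)\ge\mathbb Eh(\beta_t^1\cdots\beta_t^r),$$
where the $\beta^a_t$ are independent copies of $\beta_t$. Lemmas 1 and 2 now give $V_{i+1}(B)\le V_i(B)$.

Partition the individuals into $A_0,\dots,A_d$ according to where their maximum is attained. Let $B_i=A_i\cup\dots\cup A_d$ and $B_{d+1}=\varnothing$. Since the statuses are independent,
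$$V_i(B_i)-V_i(B_{i+1})=I(X_{A_i};Y\mid X_{B_{i+1}})\ge\sum_{x\in A_i}I_{p_i}(x).$$
Sum over $i$, using $V_i(B_{i+1})\ge V_{i+1}(B_{i+1})$. The total is at most $V_0(B_0)-V_d(\varnothing)\le T\ln2$.

For the last statement, note that $I_{p'}(x)\ge(p'/p)I_p(x)$ when $p'\le p$. Indeed, lowering the prevalence of the other individuals removes independent noise, and mutual information is concave in $\mathbb P(X_x=1)$.

Choose $\theta$ uniformly from $[0,1]$. For each $x$ with nonzero maximum, take a maximising $p$ and round $-\ln(1-p)$ down to the grid $\{2^{j+\theta}:j\in\mathbb Z\}$. This multiplies $-\ln(1-p)$ by $2^{-U}$, where $U$ is uniform on $[0,1]$. It therefore multiplies $p$ by at least $2^{-U}$. Apply the first statement and use $\mathbb E2^{-U}=1/(2\ln2)$. ∎

Individual testing gives equality in the first statement whenever some $p_i$ equals $\frac12$.

To interpret the theorem, suppose that disjoint groups $A_i$ are each promised a diagnosis at prevalence $p_i$, with error probability at most $\varepsilon p_i\le\frac12$ per person. Fano's inequality gives
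$$\sum_i|A_i|\big(h(p_i)-h(\varepsilon p_i)\big)\le T\ln2 .$$
So the counting bounds for the different promises add up, even though only one of the prevalences will occur.

## III. Results for the number of cases found

### A. The achievable rates

Call a nonnegative vector $(R_0,\dots,R_d)$ *achievable* if some sequence of valid schemes has $\liminf\mathrm{rate}(3^ip)\ge R_i$ for every $i$. Our main result is as follows.

**Theorem 2.** *Fix $d$, and assume the model of Section I-B. Put $\bar R_i=\max_{j\ge i}3^{i-j}R_j$. Then $(R_0,\dots,R_d)$ is achievable if and only if*
$$\bar R_0+\tfrac23(\bar R_1+\dots+\bar R_d)\le1.\tag{3}$$
*Condition (3) remains necessary if the decoder is told the prevalence and is given a free second stage of at most $CT$ individual tests, for any constant $C$.*

Theorem 1 does not suffice here. In a general scheme, whether a case is found depends on who else is infected, so there are no fixed groups $A_i$. We prove sufficiency in Section III-B and necessity in Sections III-C and III-D.

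### B. Dividing the budget

We need a scheme that works below a chosen prevalence and makes no false declarations above it. It is a cautious version of the smallest satisfying set decoder of [14]. We do not consider its running time.

**Lemma 3.** *Fix $w\in(0,1]$, $\varepsilon\in(0,\frac13)$ and a ratio $p^*/p\ge1$. There is a randomised scheme, using at most $wT$ pools and $(1-\varepsilon)wT\ln2/(pL)$ individuals, with the following properties.*

- *For every infected set, the probability of a false declaration is $o(1)$, uniformly.*
- *For all $p'\in[p,p^*]$, its contribution to the rate is at least $(1-2\varepsilon-o(1))\,wp'/p^*$.*

*Proof.* A *block* has $m=\lfloor(1-\varepsilon)k/p^*\rfloor$ individuals and $\tau=\lceil(1+\varepsilon)kL/\ln2\rceil$ pools. Each individual joins each pool independently with probability $\rho=1-2^{-1/k}$.

If $T\ge L^4$, take $k=\lceil L^2\rceil$ and use $\lfloor wT/\tau\rfloor$ disjoint blocks. Otherwise use one block, with $k$ as large as $\tau\le wT$ permits. In both cases $k\to\infty$ and $\ln k=o(L)$.

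The decoder ignores a block if fewer than $(\frac12+\frac\varepsilon{10})\tau$ of its pools are negative. Otherwise it finds a smallest set $K'$ that gives the observed outcomes. It declares each member of $K'$ who lies in at least $L/4$ pools containing no other member of $K'$.

Let $K$ be the infected set of a block. Suppose $|K|\le k$, and consider any $K'$ with $|K'|\le|K|$, $|K\setminus K'|=i\ge1$ and $|K'\setminus K|=j\le i$. A pool gives the same result for $K$ and $K'$ with probability at most
$$\tfrac12\big(2^{-i/k}+2^{-j/k}\big)\le2^{-(j+(i-j)/3)/k},$$
since $(1+2^{-x})/2\le2^{-x/3}$ on $[0,1]$. There are at most $k^im^j\le k^{2i}e^{Lj}$ such sets. So the expected number agreeing with $K$ on all pools is at most $k^{2i}e^{-\varepsilon Li}$. Summing over $i$ and $j$, we find that for large $L$ the decoder's set satisfies
$$\mathbb P(|K\setminus K'|\ge i_0)\le e^{-\varepsilon Li_0/2}\qquad(i_0\ge1).\tag{4}$$

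Now let $p'\le p^*$, and condition on a given individual being infected. With probability $1-o(1)$, we have $|K|\le(1-\varepsilon/2)k$, the block is not ignored, and $K'=K$. The number of pools in which our individual is the only case is binomial, with mean at least $\tau\rho/2\sim(1+\varepsilon)L/2$. So the individual is declared with probability $1-o(1)$.

It remains to bound false declarations. If $|K|>k$, each pool is negative with probability below $\frac12$, so the block is ignored except with probability $e^{-\Omega(\tau)}=e^{-\omega(L)}$. If $|K|\le k$ and there is only one block, use (4) with $i_0=1$.

In the remaining case, take $i_0=\lceil\sqrt{\ln L}\,\rceil$. If $|K\setminus K'|<i_0$, a falsely declared individual must share at least $L/(4i_0)$ pools with some member of $K\setminus K'$. Since $\tau\rho^2=O(1/L)$, some pair shares this many pools with probability at most
$$m^2(\tau\rho^2)^{L/(4i_0)}=e^{-\omega(L)}.$$
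Together with (4), this allows a union bound over the $e^{O(L)}$ blocks.

The blocks contain $(1-o(1))wTm/\tau$ individuals, which gives the stated rate. ∎

Suppose (3) holds. Put $w_j=\bar R_j-\bar R_{j+1}/3\ge0$, where $\bar R_{d+1}=0$. The sum of the $w_j$ is the left side of (3). Apply Lemma 3 to disjoint groups, with $w=w_j$ and $p^*=3^jp$, and let $\varepsilon\to0$ slowly. The limiting rate at $3^ip$ is at least $\sum_{j\ge i}3^{i-j}w_j=\bar R_i$. This proves sufficiency in Theorem 2.

### C. An inequality for three samples

The converse conditions on side information, after which our samples need not have the same distribution. The next lemma replaces Lemma 2 in that situation.

**Lemma 4.** *If $\beta^1,\beta^2,\beta^3$ are independent, then*
$$W(\beta^1\beta^2\beta^3)\le\tfrac13\big(W(\beta^1)+W(\beta^2)+W(\beta^3)\big).$$

*Proof.* If one of the means is zero, the left side vanishes. Otherwise, by Lemma 1, it suffices to show that
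$$\Delta=3W\Big(\sum_a\nu_a,\sum_as_a\Big)-\sum_aW(\nu_a,s_a)\le0\qquad\text{whenever }0\le s_a\le\nu_a .$$

*Reduction to one variable.* Call an index $a$ *tight* if $s_a=\nu_a$. We first make two indices tight without decreasing $\Delta$.

Suppose some $\nu_a$, say $\nu_1$, is at least $\ln3$. Then for $a=2,3$,
$$\frac{\partial\Delta}{\partial s_a}=e^{-\nu_a}G'(s_a)-3e^{-\nu_1-\nu_2-\nu_3}G'(s_1+s_2+s_3)\ge0,$$
so we may raise $s_a$ to $\nu_a$.

Suppose instead that every $\nu_a<\ln3$. With $y=e^{-\nu}\ge\frac13$,
$$\frac{d^2}{d\nu^2}h(e^{-\nu})=y\Big(\ln\frac{1-y}y-\frac1{1-y}\Big)<0.\tag{5}$$
Hence $W(\nu,s)$ is concave in $\nu$ on $[s,\ln3]$. If two indices are not tight, vary their values of $\nu$ within these ranges, keeping the sum fixed. Then $\Delta$ is convex along the segment, so we may move to an endpoint. There an index becomes tight or its $\nu$ reaches $\ln3$. Repeating this, and using the previous paragraph if necessary, gives two tight indices.

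Say these are 2 and 3. Put $\lambda=\nu_2+\nu_3$ and $z=e^{-\lambda}$, and let $\delta=\hat h-h$, which is a convex function. By (5), $W(\nu,\nu)=\delta(e^{-\nu})$ is also convex in $\nu$. So it suffices to prove
$$Q(z):=3W(\nu_1+\lambda,s_1+\lambda)-W(\nu_1,s_1)\le2\delta(\sqrt z).\tag{6}$$
Fix $m=e^{-\nu_1}$ and $b=e^{-s_1}$. By (1),
$$Q(z)=3\delta(mz)-\delta(m)+m\int_m^b\frac{\kappa(y)}{y^2}\,dy,$$
where
$$\kappa(y)=\ln(1-y)-3\ln(1-zy)=\sum_{j\ge1}\frac{3z^j-1}{j}\,y^j .$$
In particular, $Q$ is convex in $z$. We check (6) on three ranges.

*The range $z\le4/7$.* Here $3\delta(mz)\le\delta(m)$, because the left side vanishes unless $m>7/8$, and $3\delta(4/7)<0.04<\delta(7/8)$.

Since $3z^2<1$, the function $\kappa(y)/y$ decreases from $3z-1$. It is negative at $y=0.9$, because $(1-0.9z)^3>0.1$. Therefore
$$Q(z)\le(3z-1)_+\max_{m>0}m\ln\frac{0.9}m=\frac{0.9}{e}(3z-1)_+\le\big(z-\tfrac13\big)_+ .$$
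This settles $z\le\frac13$. For $z>\frac13$, Pinsker's inequality gives
$$2\delta(\sqrt z)\ge(2\sqrt z-1)^2=z-\tfrac13+3\big(\sqrt z-\tfrac23\big)^2,$$
which proves (6). We record that $Q(4/7)\le5/21<0.239$.

*The range $z\ge4/5$.* Since $\frac32\ln2>1$, inequality (2) shows that $G(s)^{3/2}/s$ is increasing. So $G^{3/2}$ is superadditive. As $(3z)^{-3}+0.975^3\le1$, Hölder's inequality gives
$$G(s_1+\lambda)\ge\frac{G(s_1)}{3z}+0.975\,G(\lambda).$$
Put $u=1.46\,G(\lambda)$. Using $\hat h(m)\ge\hat h(mz)$ and then maximising over $mz$, we get
$$Q(z)\le2\big(\hat h(mz)-umz\big)\le2\ln(1+e^{-u})\le2\Big(\ln2-\frac u2+\frac{u^2}8\Big).\tag{7}$$
By (2) again,
$$h(\sqrt z)=\sqrt z\,G(\lambda/2)\le2^{-\ln2}\sqrt z\,G(\lambda)\le0.619\sqrt z\,G(\lambda).$$
Thus (6) follows if
$$0.73-0.267\,G(\lambda)-0.619\,e^{-\lambda/2}\ge0 .$$
The left side decreases in $\lambda$, since $G'(\lambda)\ge1+z/2\ge1.4$. At $z=4/5$ we have $G(\lambda)=0.6255\ldots$, and the left side exceeds $0.009$. This proves (6). The bound $2\ln(1+e^{-u})$ in (7) also gives $Q(4/5)<0.675$.

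*The range $4/7\le z\le4/5$.* The function $2\delta(\sqrt z)$ is convex here, since its derivative $x^{-1}\ln(x/(1-x))$ increases in $x=\sqrt z$. Its tangent at $z=25/36$ is
$$2\big(\ln2-h(\tfrac16)\big)+\tfrac65(\ln5)\big(z-\tfrac{25}{36}\big).$$
This line exceeds $0.247$ at $z=4/7$ and $0.688$ at $z=4/5$. It lies above the convex function $Q$ at both endpoints, and hence throughout the range. ∎

We also need a version for vectors that are only nearly independent. Write
$$\mathrm{TC}(U^1,U^2,U^3\mid Z)=\sum_aH(U^a\mid Z)-H(U^1,U^2,U^3\mid Z)$$
for the total correlation. It is the expected relative entropy between the conditional joint law and the product of its marginals. Also put
$$\Phi(Y\mid Z)=\sum_t\mathbb E\,\hat h\big(\mathbb P(Y_t=0\mid Z)\big).$$

**Lemma 5.** *Let $(Y^a,D^a,Z^a)$, for $a=1,2,3$, be jointly distributed finite random variables with $Y^a\in\{0,1\}^T$. Suppose that $H(Z^a)=o(T)$, and that the three pairs $(Y^a,D^a)$ have total correlation $o(T)$. Let $Y$ be the coordinatewise OR of the $Y^a$. Then there is a random variable $Z$ with $H(Z)=o(T)$ and*
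$$\Phi(Y\mid Z)-H(Y\mid D^1,D^2,D^3)\le\frac13\sum_a\big(\Phi(Y^a\mid Z^a)-H(Y^a\mid D^a)\big)+o(T).$$

*Proof.* Let $\beta^a_t=\mathbb P(Y^a_t=0\mid Y^a_{<t},D^a)$ and $\beta_t=\beta_t^1\beta_t^2\beta_t^3$. Choose positive $\eta\to0$ so that the total correlation of the pairs plus $\sum_aH(Z^a)$ is at most $\eta^2T$. Round $\beta^a_t$ down to a multiple $B^a_t$ of $\eta$, and let $B^a=(B^a_t)_t$.

We construct $Z$ by wringing. Start with $Z=(Z^1,Z^2,Z^3)$. By data processing, $\mathrm{TC}(B^1,B^2,B^3\mid Z)\le\eta^2T$. While some $t$ has $\mathrm{TC}(B^1_t,B^2_t,B^3_t\mid Z)>\eta$, append $(B^1_t,B^2_t,B^3_t)$ to $Z$.

By the chain rule, each step lowers $\mathrm{TC}(B^1,B^2,B^3\mid Z)$ by more than $\eta$. So there are at most $\eta T$ steps, each adding entropy at most $3\ln(1+1/\eta)$. The final $Z$ therefore has entropy $o(T)$.

By Pinsker's inequality, the law of $(B^1_t,B^2_t,B^3_t)$ given $Z$ is now within expected total variation $\sqrt\eta$ of the product of its marginals. Apply Lemma 4 to that product. Since $h$ and $\hat h$ are uniformly continuous, we obtain, uniformly in $t$,
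$$\mathbb E\hat h(\mathbb E[\beta_t\mid Z])-\mathbb Eh(\beta_t)\le\frac13\sum_a\Big(\mathbb E\hat h(\mathbb E[\beta^a_t\mid Z])-\mathbb Eh(\beta^a_t)\Big)+o(1).\tag{8}$$

Let $\mathcal F_t$ consist of $Z$ and all the $(Y^a_{<t},D^a)$. Compare the law of $(Y^1_t,Y^2_t,Y^3_t)$ given $\mathcal F_t$ with the product law whose probabilities of zero are $\beta^a_t$. The expected relative entropies, summed over $t$, equal
$$\sum_aH(Y^a\mid D^a)-H(Y^1,Y^2,Y^3\mid D^1,D^2,D^3,Z).$$
This is at most $\eta^2T+H(Z)=o(T)$. Pinsker's inequality then gives
$$\sum_t\mathbb E\big|\mathbb P(Y_t=0\mid\mathcal F_t)-\beta_t\big|=o(T),$$
and the same holds for each $Y^a_t$ and $\beta^a_t$. It follows that
$$H(Y\mid D^1,D^2,D^3)\ge\sum_tH(Y_t\mid\mathcal F_t)=\sum_t\mathbb Eh(\beta_t)+o(T).$$
It also follows that the $\hat h$ terms in (8) sum to $\Phi(Y\mid Z)+o(T)$ and $\Phi(Y^a\mid Z)+o(T)$ respectively.

Finally, $\Phi(Y^a\mid Z)\le\Phi(Y^a\mid Z^a)$ by concavity, and $\sum_t\mathbb Eh(\beta_t^a)=H(Y^a\mid D^a)$. Summing (8) over $t$ completes the proof. ∎

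### D. The converse

Let $p_i=1-(1-p)^{3^i}$, so that $p_i\le3^ip$ and $p_i\sim3^ip$. Take any design, with a separate decoder for each $p_i$, and let $N_i=N(p_i)$. We first prove that
$$\Big(N_0+\tfrac23\sum_{i=1}^dN_i\Big)L\le T\ln2+o(T).\tag{9}$$
Fixing any internal randomness at its best value, we may assume that the design and decoders are deterministic.

We use three estimates for a random subset $D\subseteq K$ at prevalence $p'$, with $\mathbb E|D|=v$. A fixed set of size $j$ lies in $K$ with probability $(p')^j$, so
$$I(D;K)\ge v\ln(1/p').\tag{10}$$
If $D$ also lies in a fixed set $S$, then
$$H(D)\le v\ln\frac{e|S|}{v},\qquad H(D\mid K)\le v\ln\frac{ep'|S|}{v}.\tag{11}$$
These follow from subadditivity over individuals, Jensen's inequality and $h(y)\le y\ln(e/y)$.

*The found sets.* Let $K_i$ and $Y^{(i)}$ be the infected set and outcome at prevalence $p_i$. Let $F_i$ be the decoder's output if that is contained in $K_i$, and the empty set otherwise. Then $\mathbb E|F_i|=N_i$, and we claim that
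$$H(F_i\mid Y^{(i)})=o(T).\tag{12}$$

Without a second stage, the left side is at most $\ln2$. With a second stage, let $P$ be the set of positive retests. Its entropy is $O(T)$, so $\mathbb E|P|=O(T/L)$ by (10). Given $Y^{(i)}$, the set $P$ is specified by positions in a list of length at most $CT$. The first bound in (11), applied to these positions, gives $H(P\mid Y^{(i)})=o(T)$, which proves (12). By (10) and (12), we also have $N_i=O(T/L)$.

Let $S$ be the union of the pools of size at most $L/p$, so that $|S|\le TL/p$. The outcomes of these pools are independent of $K_i\setminus S$. The other outcomes have total entropy at most $Th(e^{-L})=o(T)$. Thus
$$I(F_i;K_i\setminus S)\le I(Y^{(i)};K_i\setminus S)+H(F_i\mid Y^{(i)})=o(T),$$
and (10) gives $\mathbb E|F_i\setminus S|=o(T/L)$.

Put $D_i=F_i\cap S$. By (10) and (12),
$$H(Y^{(i)})-H(Y^{(i)}\mid D_i)\ge N_iL-o(T).\tag{13}$$

*Tripling the prevalence.* We inductively construct random variables $Z_i$ of entropy $o(T)$, jointly distributed with $K_i$, and track
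$$V_i=\Phi(Y^{(i)}\mid Z_i)-H(Y^{(i)}\mid D_i).$$
Take $Z_0$ constant, so that $V_0\le T\ln2$.

Let $(K^a,Z^a)$, for $a=1,2,3$, be independent copies of $(K_i,Z_i)$, with outcomes $Y^a$. Realise $K_{i+1}$ as $K^1\cup K^2\cup K^3$, and put $D^a=D_{i+1}\cap K^a$.

The set $D_{i+1}$ is determined by $K_{i+1}$. Given $K_{i+1}$, each of its members lies in $K^a$ with probability $p_i/p_{i+1}\to\frac13$. Hence $\mathbb E|D^a|=N_{i+1}/3+o(T/L)$, and (11) gives
$$H(D^a)\le\tfrac13N_{i+1}L+o(T),\qquad H(D^a\mid K^a)=o(T).$$

The $K^a$ are independent, so the pairs $(K^a,D^a)$ have total correlation at most $\sum_aH(D^a\mid K^a)=o(T)$. By data processing, the same is true of the pairs $(Y^a,D^a)$. Let $Z_{i+1}$ be given by Lemma 5.

The $D^a$ determine $D_{i+1}$, and $H(Y^a\mid D^a)\ge H(Y^{(i)})-H(D^a)$. So Lemma 5 and then (13) give
$$\begin{aligned}V_{i+1}&\le\Phi(Y^{(i)}\mid Z_i)-H(Y^{(i)})+\tfrac13N_{i+1}L+o(T)\\&\le V_i-\big(N_i-\tfrac13N_{i+1}\big)L+o(T).\end{aligned}$$

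At the last level, $\hat h\ge h$ gives
$$\Phi(Y^{(d)}\mid Z_d)\ge H(Y^{(d)}\mid Z_d)\ge H(Y^{(d)})-o(T).$$
Hence $V_d\ge N_dL-o(T)$ by (13). Summing over the $d$ steps proves (9).

*From (9) to (3).* Let $j\ge i$. At prevalence $p_i$, the decoder can draw an independent set $K'$ of artificial infections so that $K\cup K'$ has prevalence $3^jp$. It can compute all test results for $K\cup K'$, run the decoder for prevalence $3^jp$, and output $\hat K\setminus K'$.

Given $K\cup K'$, each of its members lies outside $K'$ with probability $3^{i-j}+o(1)$. So the same design has rate at least $3^{i-j}R_j-o(1)$ at prevalence $p_i$. Choosing the best $j$ for each $i$ and applying (9) gives (3). This completes the proof of Theorem 2. ∎

### E. The best guarantee

Theorem 2 can be restated as a cost in tests per case.

**Theorem 3.** *Assume the model of Section I-B, and fix $d\ge0$ and $c\ge1$. The smallest ETI that a valid scheme can guarantee at all of $p,3p,\dots,3^dp$ is*
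$$\big(1+\tfrac23d+o(1)\big)\log_2(1/p).$$
*The smallest that it can guarantee throughout $[p,cp]$ is $\gamma\log_2(1/p)$, where*
$$1+\tfrac23\lfloor\log_3c\rfloor-o(1)\le\gamma\le1+\ln c+o(1).$$

*Proof.* The first statement is Theorem 2 with all rates equal. It implies the lower bound on $\gamma$.

For the upper bound, fix $J$ and let $R=1/(1+\ln c)$. Apply Lemma 3 with $p^*=c^{j/J}p$ for $j=0,\dots,J$. Use the weights $w_j=R(1-c^{-1/J})$ for $j<J$, and $w_J=R$. (Weights of this form are familiar from online booking [15].) They sum to at most 1. As $\varepsilon\to0$, they give a limiting rate of at least $Rc^{-1/J}$ throughout $[p,cp]$. Now let $J\to\infty$ slowly. ∎

Table I compares the optimum with two simpler ways of using Lemma 3.

**Table I.** Guaranteed ETI, in units of $\log_2(1/p)$, when the prevalence is one of $p,3p,\dots,3^dp$.

| Scheme | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
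| Tuned to the highest prevalence | 3 | 9 | 27 | 81 |
| Budget divided equally | 2 | 3 | 4 | 5 |
| Optimal over all schemes | 5/3 | 7/3 | 3 | 11/3 |

Theorem 2 also shows that every optimal known-prevalence scheme is fragile: rate 1 at $p$ forces rate 0 at $3p$. If instead we have a prior $\pi_0,\dots,\pi_d$ and want the most cases on average, hedging does not help. It is asymptotically optimal to tune the whole budget to the single prevalence $3^jp$ that maximises $\sum_{i\le j}\pi_i3^{i-j}$.

We have not found the exact answer for an interval. The two bounds in Theorem 3 differ by a factor tending to $\frac32\ln3<1.65$ as $c\to\infty$, and we conjecture that $1+\ln c$ is correct.

Nor does our proof of Theorem 2 extend to doubling, because Lemma 4 is false for two samples. If $\beta=0.9$ and $\beta'$ is Bernoulli with mean $0.35$, then $W(\beta\beta')=0.5092\ldots$, while the average of $W(\beta)$ and $W(\beta')$ is $0.5077\ldots$.
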